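\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{assump}[theor]{Assumption}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defi}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\rmp}{\mathrm p}
\newcommand{\dd}{\mathrm d}
\newcommand{\dn}{\mathrm d^{\rm near}}
\newcommand{\df}{\mathrm d^{\rm far}}
\renewcommand{\sp}{\mathsf s}
\newcommand{\med}{\operatorname{med}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.\,}}

\title{A Low-Degree Barrier for Denoising Long Distances\\ in Ahlfors Regular Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Jiradilok, and Mossel denoise short distances in a metric measure space
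to an accuracy $r$ and reach long distances by chaining, at a cost of order $r$
per unit length. We determine how far this cost can be lowered for the
exponential link on Ahlfors $d$-regular spaces that are geodesic up to an
additive error $r$. Here $d\ge2$ is an integer, and the diameter and the average
degree are at least polylogarithmic. Exhaustive search lowers the cost to
$r^{1+1/(d+1)}$, which is optimal up to logarithms. Our main result is that, in
the worst case and up to logarithms, a polynomial of degree $D$ in the observed
graph gains at most a factor $D^{1/(d+2)}$ over chaining, even if it is given all
short distances to accuracy $r$. Long distances therefore exhibit a low-degree
statistical-computational gap that remains after the clustering problem is solved.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Long distances from a short-range link.}
Let $X_1,\dots,X_n$ be hidden independent samples from a metric probability
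space $(M,\dd,\mu)$. We observe a graph in which $u$ and $v$ are adjacent with
probability $\sp\,\rmp(\dd(X_u,X_v))$, where $\sp\in(0,1]$ is a sparsity parameter
and $\rmp$ is a decreasing link function. Throughout we use the exponential link
\[
\rmp(x)=\tfrac12e^{-x},
\]
which gives the random graph of Waxman~\cite{Wax88}. If the diameter of $M$ is a
large number of order $R$, most distances are far beyond the range of the link.
They have to be assembled from short ones.

\step{Regularity and the local accuracy}
Suppose that balls of radius $\varrho\le R$ have mass of order $(\varrho/R)^d$.
Set
\begin{equation}\label{eq:scales}
\Delta:=\frac{\sp n}{R^d},\qquad
r:=\Big(\frac{\log n}{\Delta}\Big)^{1/(d+2)}.
\end{equation}
The expected degree is of order $\Delta$. Huang, Jiradilok, and
Mossel~\cite{HJM26} extract a large cluster of radius $O(r)$ around each vertex,
and use these clusters to estimate all bounded distances with error $O(r)$.

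\step{Chaining}
For long distances they assume that any two points are joined by a chain of
short steps whose length exceeds their distance by at most $\eta$. Shortest paths
through the local estimates then have error
\begin{equation}\label{eq:chaining}
\eta+O(Rr);
\end{equation}
see \cite[Corollary~C.6]{HJM26}. Their lower bound uses a space whose diameter is
the target accuracy, so it does not address the factor $R$. Their open questions
ask whether distance denoising has a statistical-computational gap, and the
expensive step in their algorithm is the search for clusters. We ask about the
other step.

\emph{Once short distances are known to accuracy $r$, must a long distance still
cost $r$ per unit length?}

\subsection*{Results}
We consider Ahlfors $d$-regular spaces, for an integer $d\ge2$, in which any two
points are joined by a curve whose length exceeds their distance by at most $r$.
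This is a stronger hypothesis than the one behind \eqref{eq:chaining} with
$\eta=r$. We assume that $R$ and $\Delta$ exceed fixed powers of $\log n$; see
Assumption~\ref{ass:standing}.

To separate our question from clustering, we give the estimator a \emph{sketch}:
all the numbers $\min\{\dd(X_u,X_v),1\}$, each with error at most $r$. An
estimator has \emph{degree $D$} if it is a polynomial of degree at most $D$ in the
edge indicators, with coefficients that may depend on the sketch in any way.
Chaining has degree zero and runs in polynomial time given the sketch. Every
estimator has degree $\binom n2$.

\begin{theor}[Informal statement of Theorem~\ref{thm:lower}]\label{thm:lower-informal}
Under these assumptions, for every $D\ge1$, every degree-$D$ estimator of
$\dd(X_1,X_2)$ has worst-case root mean square error at least
\[
\frac{cR}{\log^4n}\,\max\Big\{(D\Delta)^{-1/(d+2)},\ \Delta^{-1/(d+1)}\Big\}.
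\]
\end{theor}

Thus estimators of polylogarithmic degree improve \eqref{eq:chaining} by at most
a polylogarithmic factor. With unlimited computation, one can reach the second
term in the maximum.

\begin{theor}[Informal statement of Theorem~\ref{thm:upper}]\label{thm:upper-informal}
Under the same assumptions, an exhaustive search that uses only the graph and the
model parameters returns, with high probability, estimates satisfying
\[
\big|\widehat d(v,w)-\dd(X_v,X_w)\big|\le Cr+Cr^{1+1/(d+1)}\,\dd(X_v,X_w)
\qquad\text{for all }v,w.
\]
\end{theor}

Substituting $\Delta=n/R^d$ shows that the difference between the two exponents
can decide whether the error vanishes or diverges.

\begin{cor}[A gap for long distances]
In the same class of spaces, let $\sp=1$ and $R=n^\alpha$, where
$\frac1{2d+2}<\alpha<\frac1{2d+1}$. There is $c=c(\alpha,d)>0$ such that exhaustive
search recovers all distances with error at most $n^{-c}$ with high probability,
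while for large $n$ every estimator of degree at most $n^c$ has worst-case root
mean square error at least $n^c$.
\end{cor}

\begin{rem}[Scope]
Theorem~\ref{thm:lower-informal} is an unconditional statement about polynomials.
Such bounds are a standard form of evidence for computational hardness
\cite{HS17,KWB22,SW22}. They do not prove hardness, and the heuristic has known
exceptions \cite{BHJK25}. Our example uses both the exponential link and the
additive slack in the length of curves. We do not claim the lower bound for
exactly geodesic spaces or for compactly supported links.
\end{rem}

\subsection*{Related work}
The closest work is \cite{HJM26}, whose model and cluster-extraction theorem we
use. Shortest-path extensions of local estimates also appear in
\cite{HJM25,FMR25}. Arias-Castro, Channarond, Pelletier, and
Verzelen~\cite{ACPV21} show that hop counts are nearly minimax for hard-disc graphs
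in convex Euclidean domains, by a lower bound proportional to the distance. On
Riemannian manifolds, \cite{HJM26b} improves the local accuracy by averaging over
ring-shaped sets adapted to the pair being estimated. Our upper bound also adapts
the averaging sets to the pair, but it uses tubes along a curve and needs no
curvature assumption.

Low-degree barriers are known for block models with a growing number of
communities \cite{LG24,CMSW25}. These correspond to large equilateral metric
spaces, like those in the lower bound of \cite{HJM26}, and the hard task there is
to find the clusters. That obstruction is absent in our setting. Ahlfors
regularity bounds the size of equilateral sets, and the sketch supplies the
clusters. We are not aware of an earlier computational lower bound for the passage
from short to long distances.

Our random route is a variant of the unpredictable paths of Benjamini, Pemantle,
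and Peres~\cite{BPP98}, in the multiscale form of H\"aggstr\"om and
Mossel~\cite{HM98}. Arias-Castro, Cand\`es, Helgason, and Zeitouni~\cite{ACHZ08}
used such paths to hide a trail of elevated means in a lattice. Here the signal
lies on pairs of sites of the trail, so it can be statistically strong and still
invisible in low degree. A computational gap for a hidden band of pairs, with no
ambient geometry, appears in the planted dense cycle model of \cite{MWZ23}.

\subsection*{Proof ideas}
We tile a cube with the sup norm by small cubes of side $t$. Above each tile we
put four roofs at height $t$, each connected to the floor by a wall. Travel on a
roof is slightly faster than travel on the floor. Under the null hypothesis the
roofs are separate, and climbing to one costs more than it saves. Under the
alternative, the roofs along one hidden route are joined into four express roads.
This shortens a constant fraction of the distances by about $Rt/\log n$.

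\step{Hiding the route from averages}
Averages over pairs of clusters are very precise, so the route must leave them
exactly unchanged. We give every roof the short distances to the rest of the space
that it would have on an express road. Along the route, roofs with equal labels
move closer and roofs with different labels move apart. For the exponential link,
these two effects can be made to cancel exactly throughout the observable range.

\step{Hiding the route from polynomials}
What remains is a four-community block model on the tiles of the route. Each tile
contributes about $\Delta t^{d+2}$ to its signal-to-noise ratio, so a test has to
combine about $1/(\Delta t^{d+2})$ correct tiles. In the sup norm there are
exponentially many geodesic routes, and we choose one that is hard to predict.
A monomial of degree $D$ touches at most $2D$ tiles. This gives the first term in
Theorem~\ref{thm:lower-informal}. Only about $1/t$ tiles of the route lie within
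the range of the link, which gives the second.

\step{Beating chaining}
A tube of radius $t$ and unit length around a curve contains about $1/t$ disjoint
balls of radius $t$. Averages over tubes are therefore more accurate than averages
over balls, while their bias along the curve is still $O(t)$. We impose all such
averaging constraints on a candidate Lipschitz function and maximize its increment.

\subsection*{Open questions}
\begin{enumerate}
\item Is there a similar gap for exactly geodesic Ahlfors regular spaces?
\item Does the corresponding polynomial-time lower bound follow from a standard
hypothesis, such as the planted clique conjecture?
\end{enumerate}

\section{Model, spaces, and estimators}

Given the latent points, the edge indicators $Z_{u,v}=Z_{v,u}$, $u<v$, are
independent Bernoulli variables with means $\frac\sp2e^{-\dd(X_u,X_v)}$. Balls are
open, and $\|\cdot\|$ is the sup norm.

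\begin{assump}[Standing assumptions]\label{ass:standing}
The integer $d\ge2$ is fixed, and $A$ is a fixed constant that is sufficiently
large in terms of $d$. The known parameters $\sp$ and $R$ may depend on $n$. With
$\Delta$ and $r$ as in \eqref{eq:scales}, they satisfy
\[
R\ge\log^2n,\qquad \Delta\ge(\log n)^{(3d+2)(d+1)}.
\]
We take $n$ sufficiently large. Constants $c,C>0$ depend only on $d$ and $A$.
\end{assump}

\begin{defi}[The class of spaces]
The class $\mathcal M$ consists of the compact metric probability spaces of
diameter at most $2R$ such that
\begin{enumerate}
\item $A^{-1}(\varrho/R)^d\le\mu(B(x,\varrho))\le A(\varrho/R)^d$ for all $x\in M$
and $0<\varrho\le R$;
\item any $x,x'\in M$ are joined by a curve of length at most $\dd(x,x')+r$.
\end{enumerate}
\end{defi}

\begin{defi}[Sketches and degree]
A \emph{sketch} of $M$ is a measurable symmetric function $\widetilde d$ on
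$M\times M$ with $|\widetilde d-\min\{\dd,1\}|\le r$. A \emph{degree-$D$
estimator} is a polynomial of degree at most $D$ in $(Z_{u,v})$ whose coefficients
are measurable functions of the array $(\widetilde d(X_u,X_v))_{u,v}$. Put
\[
\mathcal R_D:=\inf_{\widehat d}\ \sup_{M,\widetilde d}\
\Big(\E\big(\widehat d-\dd(X_1,X_2)\big)^2\Big)^{1/2},
\]
where $\widehat d$ ranges over degree-$D$ estimators, $M$ over $\mathcal M$, and
$\widetilde d$ over sketches of $M$. We write $\mathcal R_\infty$ when the degree is
unrestricted.
\end{defi}

\section{Spaces with a hidden express route}\label{sec:spaces}

Fix $D\ge1$. Until the end of Section~\ref{sec:lower} we use the scales
\begin{gather*}
t_D:=\max\big\{(D\Delta)^{-1/(d+2)},\Delta^{-1/(d+1)}\big\},\qquad
N:=\Big\lceil\frac{R\log^3n}{t_D}\Big\rceil,\\
t:=\frac RN,\qquad H:=3\log n,\qquad \varepsilon:=\frac t{4H}.
\end{gather*}
Then $t\asymp t_D/\log^3n$ and $t_D\le r=o(1)$. Assumption~\ref{ass:standing} gives
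\begin{equation}\label{eq:tile-size}
n/N^d\ge\Delta t^d\ge c\log^2n,\qquad\text{and in particular }N^d\le n.
\end{equation}

\subsection{Construction}
For $a\in\{0,\dots,N-1\}^d$, the \emph{tile} $Q_a:=ta+[0,t]^d$ has center $c_a$.
We often identify a tile with its index. Let $F_a$ be the facet of $Q_a$ with the
smallest first coordinate, and put
\[
C_a:=(Q_a\times\{0\})\cup(F_a\times[0,t])\cup(Q_a\times\{t\})\subset\mathbb R^{d+1}.
\]
Its three faces are the \emph{floor}, the \emph{wall}, and the \emph{roof}. Let
$\Omega$ be the set of tuples
\[
x=(a,\beta,y,\sigma),\qquad(\beta,y)\in C_a,\quad\sigma\in\mathbb Z_2^2,
\]
with normalized $d$-dimensional volume. We call $(a,\beta,y)$ the \emph{position}
and $\sigma$ the \emph{label}. The label is uniform and independent of the position.

A \emph{route} is a set of tiles $\pi=\{\pi(0),\dots,\pi(N-1)\}$ such that $\pi(i)$
has first coordinate $i$, its other coordinates lie in $[0.4N-1,0.6N]$, and
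$\|\pi(i+1)-\pi(i)\|=1$. Below, $\pi$ is either a route or the empty set. Write
$a\sim a'$ if $a=a'$ or if both tiles lie in $\pi$.

\step{Horizontal distance and toll}
Put $\gamma(x):=\beta+(y/t)(c_a-\beta)$, so that
\begin{equation}\label{eq:gamma}
\|\gamma(x)-\beta\|\le t/2,\qquad\|\gamma(x)-c_a\|\le(t-y)/2.
\end{equation}
For $x,x'\in\Omega$ define
\[
h(x,x'):=\|\beta-\beta'\|,\qquad
\tau(x,x'):=\varepsilon\|\gamma(x)-\gamma(x')\|,\qquad
\bar\tau(x,x'):=\min\{\tau(x,x')+|y-y'|,\ 2t-y-y'\}.
\]
Note that $|\tau-\varepsilon h|\le\varepsilon t$. The toll $\bar\tau$ slows travel on
the floor and vanishes between roofs.

\step{The label term}
Let $\psi(y):=-\log(\frac14+\frac34e^{-y})$. Then $\psi(0)=0$ and
$\frac12\le\psi'\le\frac34$ on $[0,1]$. For $0\le z\le t$ set
\[
m_z(x,x'):=
\begin{cases}
0,&a\sim a',\ \sigma=\sigma',\\
z,&a\sim a',\ \sigma\ne\sigma',\\
\psi(z),&a\not\sim a',
\end{cases}
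\qquad
k_\pi(x,x'):=|y-y'|+m_{\min\{y,y'\}}(x,x').
\]

\step{The metric}
Let $\Omega_\pi$ be the set of points with $a\in\pi$ and $y=t$. Define
\begin{align*}
\dn_\pi&:=h+\bar\tau+k_\pi,\qquad \df_\varnothing:=h+\tau,\\
\df_\pi(x,x')&:=\min\Big\{\df_\varnothing(x,x'),\
\inf_{w,w'\in\Omega_\pi}\big[\df_\varnothing(x,w)+h(w,w')+\df_\varnothing(w',x')\big]\Big\},\\
\dd_\pi&:=\max\{\dn_\pi,\df_\pi\}.
\end{align*}

\subsection{Metric properties}

\begin{lemma}[Short and long range]\label{lem:metric}
The function $\dd_\pi$ is a pseudometric, and
$h\le\df_\pi\le\dd_\pi\le\df_\pi+3t$. If $h(x,x')\le H$, then
\[
\dd_\pi(x,x')=\dn_\pi(x,x')\le h(x,x')+3t.
\]
\end{lemma}

\begin{proof}
\step{Triangle inequalities}
Both $h$ and $\tau$ are pseudometrics. If $g\ge0$ is $1$-Lipschitz for a
pseudometric $\rho$, then $\min\{\rho(x,x'),g(x)+g(x')\}$ is a pseudometric.
Taking $g=t-y$ shows that $\bar\tau$ is one.

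The function $m_z$ depends only on the $\sim$-classes of the tiles and on the
labels. It vanishes when both agree, and otherwise lies in $[z/2,z]$. Hence it is a
pseudometric. It is also nondecreasing and $1$-Lipschitz in $z$. Take $x,x',x''$
with $y\le y'$. If $y''\ge y$, monotonicity gives
\[
k_\pi(x,x'')+k_\pi(x'',x')\ge(y'-y)+m_y(x,x'')+m_y(x'',x')\ge k_\pi(x,x').
\]
If $y''<y$, the left side is at least $(y'-y)+2(y-y'')+m_{y''}(x,x')$, which is at
least $k_\pi(x,x')$ by the Lipschitz property. Thus $k_\pi$ and $\dn_\pi$ are
pseudometrics.

Since $\df_\varnothing\ge h$, two successive passages through $\Omega_\pi$ can be
replaced, at no extra cost, by one passage from the first entry point to the last
exit point. So $\df_\pi$ is a pseudometric, and hence so is $\dd_\pi$. Clearly
$\df_\pi\ge h$. The bounds $\bar\tau\le2t$ and $k_\pi\le t$ give $\dn_\pi\le h+3t$.

\step{Short pairs}
It remains to prove that $\df_\pi\le\dn_\pi$ when $h\le H$. In this range
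$\tau\le\varepsilon(H+t)\le t/2$. If $\bar\tau=\tau+|y-y'|$, then
$\dn_\pi\ge h+\tau\ge\df_\pi$. Otherwise $\bar\tau=2t-y-y'$, and there are three cases.
\begin{itemize}
\item If $a\not\sim a'$, then $k_\pi\ge\frac12\max\{y,y'\}$ and
$\bar\tau\ge t-\max\{y,y'\}$. Hence $\bar\tau+k_\pi\ge t/2\ge\tau$.
\item If $a=a'$, then $\tau\le2t-y-y'=\bar\tau$ by \eqref{eq:gamma}.
\item If $a,a'\in\pi$, obtain $w,w'\in\Omega_\pi$ from $x,x'$ by raising their
heights to $t$. By \eqref{eq:gamma}, $\df_\pi\le(t-y)+h+(t-y')=h+\bar\tau$.
\end{itemize}
In each case $\df_\pi\le\dn_\pi$.
\end{proof}

Let $M_\pi$ be the metric space obtained from $(\Omega,\dd_\pi)$ by identifying
points at distance zero, equipped with the image of the volume measure.

\begin{lemma}[Regularity]\label{lem:class}
The space $M_\pi$ belongs to $\mathcal M$, and $\min\{h,1\}$ is a sketch of it.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:metric} and $3t\le r$ give the sketch property. It also gives
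$\dd_\pi\le(1+\varepsilon)h+4t\le2R$. From the definitions,
\begin{equation}\label{eq:bilip}
\dd_\pi(x,x')\ge\|(\beta,y)-(\beta',y')\|,\qquad
\dd_\pi(x,x')\le5\|(\beta,y)-(\beta',y')\|\ \text{ if }(a,\sigma)=(a',\sigma').
\end{equation}
In particular $M_\pi$ is compact.

\step{Mass of balls}
The total volume of $\Omega$ is $12R^d$. A sup-norm ball of radius $\varrho$ in
$\mathbb R^{d+1}$ meets at most $C\max\{1,\varrho/t\}^d$ faces, each in volume at
most $C\min\{\varrho,t\}^d$. With \eqref{eq:bilip}, this gives the upper mass bound.
If $\varrho<10t$, then $B(x,\varrho)$ contains all points of the same face and label
within sup-distance $\varrho/10$ of $x$. If $10t\le\varrho\le R$, it contains all
floor points within horizontal distance $\varrho/4$. Each of these sets has volume
at least $c\varrho^d$, with $c$ depending only on $d$.

\step{Curves}
By \eqref{eq:bilip}, two points with the same tile and label are joined by a curve
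of length at most $Ct$. Floor points with $h\le H$ are at distance
$(1+\varepsilon)h$. So the floors merge into one copy of $[0,R]^d$, in which a
segment has length $(1+\varepsilon)h$. It follows that any two points are joined by
a curve of length at most $\df_\varnothing+Ct$.

Points of $\Omega_\pi$ with a common label and $h\le H$ are at distance $h$. The
polygon through the centers $c_{\pi(i)}$ stays in the tiles of $\pi$, so it lifts to
the roofs with any fixed label. The lift from $c_{\pi(i)}$ to $c_{\pi(i')}$ has
length $t|i-i'|=\|c_{\pi(i)}-c_{\pi(i')}\|$. Hence any $w,w'\in\Omega_\pi$ are joined
by a curve of length at most $h(w,w')+Ct$. Concatenating these curves, we join any
two points by a curve of length at most $\df_\pi+Ct\le\dd_\pi+r$.
\end{proof}

\begin{lemma}[The route shortens long distances]\label{lem:gain}
Suppose that
\[
\beta\in[0,0.1R]\times[0.4R,0.6R]^{d-1},\qquad
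\beta'\in[0.9R,R]\times[0.4R,0.6R]^{d-1}.
\]
Then $\dd_\varnothing(x,x')-\dd_\pi(x,x')\ge\varepsilon R/10$ for every route $\pi$.
\end{lemma}

\begin{proof}
Choose roof centers $w,w'\in\Omega_\pi$ whose first coordinates are within $t$ of
$0.4R$ and $0.6R$. Each of $h(x,w)$, $h(w,w')$, $h(w',x')$, and $h:=h(x,x')$ is
attained in the first coordinate, so the first three sum to $h$. Therefore
\[
\dd_\pi(x,x')\le h+\varepsilon(h-0.2R+4t)+3t,\qquad
\dd_\varnothing(x,x')\ge h+\varepsilon(h-t).
\]
The difference is at least $0.2\varepsilon R-8t$. Finally,
$\varepsilon R/t=R/(12\log n)\to\infty$.
\end{proof}

\section{Unpredictable routes}

The next lemma adapts the multiscale construction of \cite{HM98}.

\begin{lemma}[Small overlaps]\label{lem:route}
There is a random route $\pi$ such that, for every $j\ge1$,
\[
\sum_{|T|=j}\Prob(T\subseteq\pi)^2\le(C\log^2n)^j,
\]
where the sum is over sets of $j$ tiles.
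\end{lemma}

\begin{proof}
Let $J:=\lceil\log_2N\rceil+1$. For each dyadic interval $I=[q2^k,(q+1)2^k)$ of
nonnegative integers with $0\le k<J$, let $U_I$ be an independent uniform variable
on $[-1,1]$. Set
\[
S_i:=\frac1{10J}\sum_I|I\cap[0,i)|\,U_I,\qquad
\pi(i):=\big(i,\lfloor N/2+S_i\rfloor,\lfloor N/2\rfloor,\dots,\lfloor N/2\rfloor\big).
\]
Since $|S_{i+1}-S_i|\le1/10$, this is a route.

Let $l\ge1$ and $i+l<N$. The interval $[i,i+l)$ contains a dyadic interval $I$ with
$|I|\ge l/4$. The variable $U_I$ does not affect $S_0,\dots,S_i$, and its
contribution to $S_{i+l}$ has density at most $20J/l$. Hence, for every tile $a$,
\[
\Prob\big(\pi(i+l)=a\mid\pi(0),\dots,\pi(i)\big)\le20J/l.
\]
Let $\pi'$ be an independent copy of $\pi$. The sum in the statement equals
\[
\sum_{i_1<\dots<i_j}\Prob\big(\pi(i_1)=\pi'(i_1),\dots,\pi(i_j)=\pi'(i_j)\big)
\le\Big(1+\sum_{l=1}^N\frac{20J}l\Big)^j,
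\]
where we conditioned on $\pi'$ and summed over the gaps between the indices.
Now use $N\le n$.
\end{proof}

\section{The low-degree lower bound}\label{sec:lower}

Sample the latent points from $\Omega$. Let $\Prob_0$ be the model on
$M_\varnothing$. Let $\Prob_1$ be the model on $M_\pi$, where $\pi$ is the route of
Lemma~\ref{lem:route}, drawn independently of the sample. A pair of vertices is
\emph{internal} if its endpoints have the same tile, \emph{remote} if their
horizontal distance exceeds $H$, and a \emph{cross pair} otherwise.

\subsection{Edge probabilities}
For a pair $e=\{u,v\}$ that is not remote, let $y_e:=\min\{y_u,y_v\}$ and define
\[
q_e:=\frac\sp2\exp\big(-(h+\bar\tau)(X_u,X_v)-|y_u-y_v|\big)\,\frac{1+3\exp(-y_e)}4,
\qquad
b_e:=\frac{1-\exp(-y_e)}{1+3\exp(-y_e)}\in[0,t].
\]
These numbers depend only on the positions. Put
$\chi_e(\sigma):=4\cdot\mathbf 1\{\sigma_u=\sigma_v\}-1$. By Lemma~\ref{lem:metric}
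and the choice of $\psi$, the conditional probability of the edge $e$ is
\begin{equation}\label{eq:edges}
q_e\quad\text{if }a_u\not\sim a_v,\qquad\qquad
q_e\big(1+b_e\chi_e(\sigma)\big)\quad\text{if }a_u\sim a_v.
\end{equation}
Set
\[
Y_e:=\frac{Z_e-q_e}{\sqrt{q_e(1-q_e)}},\qquad
\alpha_e:=b_e\sqrt{\frac{q_e}{1-q_e}},\qquad\text{so that }\alpha_e^2\le\sp t^2.
\]
In the second case of \eqref{eq:edges}, $Y_e$ has mean $\alpha_e\chi_e(\sigma)$, and
the law of $Z_e$ has density $1+\alpha_e\chi_e(\sigma)Y_e$ with respect to
$\mathrm{Bernoulli}(q_e)$.

Let $\mathcal S$ consist of all positions and all internal edge indicators. The
joint law of $\mathcal S$ and the labels is the same under $\Prob_0$ and $\Prob_1$,
and they are independent of $\pi$. For a tile $a$, put
\[
L_a(\sigma):=\prod_{e\text{ internal to }a}\big(1+\alpha_e\chi_e(\sigma)Y_e\big),
\]
and let $\bar L_a$ be the average of $L_a(\sigma)$ over uniform labels. Given
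$\mathcal S$, the labels have density $\prod_aL_a(\sigma)/\bar L_a$ with respect to
the uniform law. We write $\langle\cdot\rangle$ for the average over one or two
independent samples from this conditional law.

\begin{defi}[Good event]
Let $\mathcal G$ be the $\mathcal S$-measurable event that every tile $a$ contains at
most $m:=2n/N^d$ vertices and satisfies $\bar L_a\ge n^{-2}$.
\end{defi}

Given the positions, $\bar L_a$ is the density of the internal edges of $a$ with
respect to independent $\mathrm{Bernoulli}(q_e)$ variables. Hence
$\Prob(\bar L_a<n^{-2})\le n^{-2}$. Together with \eqref{eq:tile-size} and Chernoff's
inequality, this gives $\Prob(\mathcal G)=1-o(1)$.

We also record that, with $D_*:=\min\{2D,\,2H/t+3\}$,
\begin{equation}\label{eq:snr}
\sp t^2mD_*=2\Delta t^{d+2}D_*\le C\log^{-8}n.
\end{equation}
If $t_D=(D\Delta)^{-1/(d+2)}$, this follows from $D_*\le2D$. If
$t_D=\Delta^{-1/(d+1)}$, it follows from $D_*\le9\log n/t$ and $d\ge2$.

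\subsection{The second moment}
For a set $\Gamma$ of cross pairs, let $T(\Gamma)$ be the set of tiles of their
endpoints, and put
\[
Y_\Gamma:=\prod_{e\in\Gamma}Y_e,\qquad
\theta_\Gamma:=\Big\langle\prod_{e\in\Gamma}\alpha_e\chi_e(\sigma)\Big\rangle.
\]

\begin{lemma}[The signal in a fixed set of tiles]\label{lem:fixed}
Let $T$ be a set of $j\le2D$ tiles contained in some route. Then
\[
W(T):=\E\Big[\mathbf 1_{\mathcal G}\sum_{\Gamma:\,T(\Gamma)=T}\theta_\Gamma^2\Big]
\le\Big(\frac C{\log^3n}\Big)^j.
\]
\end{lemma}

\begin{proof}
Condition on the positions. We may assume that each tile has at most $m$ vertices.
For two labelings $\sigma^1,\sigma^2$, let
$\xi_e:=\alpha_e^2\chi_e(\sigma^1)\chi_e(\sigma^2)$. Let $\Sigma_{\rm int}$ and
$\Sigma_{\rm cr}$ be the sums of $\xi_e$ over the internal pairs and the cross pairs,
respectively, with both endpoints in tiles of $T$.

\step{Reduction to an exponential moment}
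Put $z:=\log^6n$, and note that $z|\xi_e|\le9zt^2\le1$. We have
$\theta_\Gamma^2=\langle\prod_{e\in\Gamma}\xi_e\rangle$, and $T(\Gamma)=T$ forces
$|\Gamma|\ge j/2$. Therefore
\begin{equation}\label{eq:tilt}
\sum_{T(\Gamma)=T}\theta_\Gamma^2
\le z^{-j/2}\sum_{T(\Gamma)\subseteq T}z^{|\Gamma|}\theta_\Gamma^2
=z^{-j/2}\Big\langle\prod_{e\text{ cross in }T}(1+z\xi_e)\Big\rangle
\le z^{-j/2}\big\langle\exp(z\Sigma_{\rm cr})\big\rangle.
\end{equation}

\step{Passing to uniform labels}
Consider $\sigma^1$, $\sigma^2$, and the internal edges, all restricted to the tiles
of $T$. With respect to independent uniform labels and $\mathrm{Bernoulli}(q_e)$
edges, their joint density is $\prod_{a\in T}L_a(\sigma^1)L_a(\sigma^2)/\bar L_a$.
On $\mathcal G$, the product of the denominators is at least $n^{-2j}$. Integrating
the numerator over the edges gives
$\prod_{e\text{ internal in }T}(1+\xi_e)\le\exp(\Sigma_{\rm int})$. Hence
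\[
\E\big[\mathbf 1_{\mathcal G}\langle\exp(z\Sigma_{\rm cr}\log n)\rangle\big]
\le n^{2j}\,\E_{\rm unif}\exp\big(\Sigma_{\rm int}+z\Sigma_{\rm cr}\log n\big).
\]

\step{The quadratic form}
The last exponent has the form $\sum_ew_e\chi_e(\sigma^1)\chi_e(\sigma^2)$, where
$0\le w_e\le w:=\sp t^2\log^7n$. It involves at most $jm$ vertices. The tiles of $T$
have distinct first coordinates, so each vertex belongs to at most $D_*m$ of these
pairs. By \eqref{eq:snr}, $wD_*m\le C/\log n$. Lemma~\ref{lem:chaos} now bounds the
expectation under uniform labels by $\exp(wjm)\le\exp(j)$. By Jensen's inequality,
\[
\E\big[\mathbf 1_{\mathcal G}\langle\exp(z\Sigma_{\rm cr})\rangle\big]
\le\big(n^{2j}\exp(j)\big)^{1/\log n}\le\exp(3j).
\]
Combining this with \eqref{eq:tilt} proves the lemma.
\end{proof}

\begin{prop}[The route is invisible in low degree]\label{prop:invisible}
Let
\[
f=\sum_{\Gamma:\,|T(\Gamma)|\le2D}f_\Gamma(\mathcal S)\,Y_\Gamma,
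\]
where the sum is over sets of cross pairs, the coefficients vanish outside
$\mathcal G$, and $\E_0f^2<\infty$. Then
\[
|\E_1f-\E_0f|\le\frac C{\log n}\,(\E_0f^2)^{1/2}.
\]
\end{prop}

\begin{proof}
Under $\Prob_0$ and given $\mathcal S$, the cross edges are independent
$\mathrm{Bernoulli}(q_e)$ variables. So the $Y_\Gamma$ are conditionally orthonormal,
and $\E_0f^2=\E\sum_\Gamma f_\Gamma^2$. Under $\Prob_1$, formula \eqref{eq:edges} and
the independence of $\pi$ give
\[
\E_1[Y_\Gamma\mid\mathcal S]=\Prob\big(T(\Gamma)\subseteq\pi\big)\,\theta_\Gamma .
\]
The term $\Gamma=\varnothing$ cancels in $\E_1f-\E_0f$. By the Cauchy--Schwarz
inequality and Lemmas~\ref{lem:route} and~\ref{lem:fixed},
\[
(\E_1f-\E_0f)^2
\le\E_0f^2\sum_{2\le|T|\le2D}\Prob(T\subseteq\pi)^2\,W(T)
\le\E_0f^2\sum_{j\ge2}\Big(\frac C{\log n}\Big)^j.\qedhere
\]
\end{proof}

\begin{theor}[Lower bound at every degree]\label{thm:lower}
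Under Assumption~\ref{ass:standing}, for every integer $D\ge1$,
\[
\mathcal R_D\ge\frac{cR}{\log^4n}\,
\max\Big\{(D\Delta)^{-1/(d+2)},\ \Delta^{-1/(d+1)}\Big\}.
\]
\end{theor}

\begin{proof}
Let $\widehat d$ have degree $D$ and root mean square error at most $\rho$ on
$M_\varnothing$ and on every $M_\pi$, with the sketch of Lemma~\ref{lem:class}. This
sketch is $\mathcal S$-measurable.

Obtain $\widehat d'$ from $\widehat d$ by setting all remote edge indicators to zero.
A remote edge has probability at most $\exp(-H)=n^{-3}$. Given the latent points and
the route, the remote indicators are independent of the others, and they all vanish
with probability at least $1/2$. So $\widehat d'$ has mean square error at most
$2\rho^2$ on each of our spaces.

Let $\mathcal B$ be the event that $(X_1,X_2)$ satisfies the hypothesis of
Lemma~\ref{lem:gain}. Then $\Prob(\mathcal G\cap\mathcal B)\ge c$. On $\mathcal B$ the
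two points have different tiles, so $\dd_\varnothing(X_1,X_2)$ depends only on their
positions. Since a monomial of degree $D$ touches at most $2D$ tiles, the function
\[
f:=\mathbf 1_{\mathcal G\cap\mathcal B}\,\big(\dd_\varnothing(X_1,X_2)-\widehat d'\big)
\]
has the form required by Proposition~\ref{prop:invisible}. We have
$\E_0f^2\le2\rho^2$, and hence $\E_1f\le2\rho$. On the other hand,
Lemma~\ref{lem:gain} gives
\[
\E_1f\ge\Prob(\mathcal G\cap\mathcal B)\,\frac{\varepsilon R}{10}
-\E_1\big|\dd_\pi(X_1,X_2)-\widehat d'\big|\ge c\varepsilon R-2\rho.
\]
Thus $\rho\ge c\varepsilon R\ge cRt_D/\log^4n$.
\end{proof}

\begin{rem}
The proof applies to every sum of functions each of which depends arbitrarily on
$\mathcal S$ and on all edges among some $2D$ tiles. For instance, each summand may
run a spectral method or an exhaustive search on its own tiles. This is a version of
the notion of low coordinate degree; see \cite{Kun25}.
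\end{rem}

\section{Long distances by exhaustive search}

Set
\[
t_*:=\Big(\frac{\log n}\Delta\Big)^{1/(d+1)}=r^{1+1/(d+1)},\qquad
\lambda_j:=C_1\sqrt{\frac{\log n}{\sp j}},
\]
where $C_1$ is a large constant. With the convention $Z_{u,u}:=\sp\,\rmp(0)$, define
\[
\bar Z(S,T):=\frac1{\sp|S||T|}\sum_{u\in S,\,u'\in T}Z_{u,u'}.
\]
Let $\mathcal E$ be the event that the following two statements hold.
\begin{enumerate}
\item Every ball of radius $\varrho\in\{t_*,r\}$ contains at least
$c\Delta\varrho^d/\sp$ latent points.
\item Whenever $|S|=|T|=j$ and $\lambda_j\le1$, the number $\bar Z(S,T)$ is within
$\lambda_j$ of the average of $\rmp(\dd(X_u,X_{u'}))$ over $S\times T$.
\end{enumerate}
By Lemma~\ref{lem:event}, $\Prob(\mathcal E^c)\le Cn^{-2}$.

We also need vertex sets $U_v$ satisfying
\begin{equation}\label{eq:clusters}
X_u\in B(X_v,Cr)\ \text{ for all }u\in U_v,\qquad
|U_v|\ge\frac{c\Delta r^d}\sp=\frac{c\log n}{\sp r^2}.
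\end{equation}
If a sketch is given, the sets $U_v:=\{u:\widetilde d(X_u,X_v)\le2r\}$ have this
property on $\mathcal E$. Otherwise we use \cite[Theorem~9.4]{HJM26}. For our link it
states the following. Suppose that every ball of radius $\varrho\le1$ has mass at
least $\phi(\varrho)$, that $r'\le c$, and that $\sp n\phi(r')r'^2\ge C\log n$. Then,
with probability $1-o(1)$, an algorithm finds from the graph, for each $v$, at least
$n\phi(r')/13$ vertices whose latent points lie in $B(X_v,Cr')$. Taking
$\phi(\varrho)=A^{-1}(\varrho/R)^d$ and $r'=Cr$ gives \eqref{eq:clusters}.

\begin{defi}[Admissible potentials]
A function $f:[n]\to\mathbb R$ is \emph{admissible} if
\[
\frac1{j^2}\sum_{u\in S,\,u'\in T}\rmp\big(|f(u)-f(u')|\big)\ge\bar Z(S,T)-\lambda_j
\]
whenever $|S|=|T|=j$ and $\lambda_j\le1$. With $\med$ denoting the lower median, set
\[
\widehat d(v,w):=\sup_{f\text{ admissible}}\big(\med_{U_w}f-\med_{U_v}f\big),
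\]
truncated to $[0,2R]$.
\end{defi}

\begin{lemma}[One step]\label{lem:step}
Work on $\mathcal E$, and let $f$ be admissible. Suppose that $|S|,|T|\ge j$, that
$\lambda_j\le1/30$, and that $\dd(X_u,X_{u'})\le1/2$ on $S\times T$. Then some
$(u,u')\in S\times T$ satisfies
\[
f(u')-f(u)\le\dd(X_u,X_{u'})+12\lambda_j.
\]
\end{lemma}

\begin{proof}
Pass to subsets of size $j$. We have $\rmp'\le-1/6$ on $[0,1]$. If the conclusion
fails, then $\rmp(|f(u)-f(u')|)<\rmp(\dd(X_u,X_{u'}))-2\lambda_j$ for every pair.
On $\mathcal E$, the average of this inequality contradicts admissibility.
\end{proof}

\begin{theor}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{ass:standing}, for every $M\in\mathcal M$, the estimator
$\widehat d$ computed without a sketch satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:upper}
\big|\widehat d(v,w)-\dd(X_v,X_w)\big|\le Cr+Ct_*\,\dd(X_v,X_w)
\qquad\text{for all }v,w.
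\end{equation}
Moreover, $\mathcal R_\infty\le C(r+Rt_*)$ and $\mathcal R_0\le CRr$.
\end{theor}

\begin{proof}
Work on $\mathcal E$ and assume \eqref{eq:clusters}. Fix $v,w$, and put
$\delta:=\dd(X_v,X_w)$. The function $u\mapsto\dd(X_v,X_u)$ is admissible, by the
triangle inequality and the monotonicity of $\rmp$. Hence
$\widehat d(v,w)\ge\delta-Cr$.

\step{Tubes}
Take a curve from $X_v$ to $X_w$ of length $\Lambda\le\delta+r$. For integers
$0\le i\le\delta/(2t_*)$, let $z_i$ be its first point at distance $2it_*$ from
$X_v$, and let $\ell_i$ be the length of the curve up to $z_i$. The $\ell_i$ are
increasing, $2it_*\le\ell_i\le2it_*+r$, and the balls $B(z_i,t_*)$ are disjoint.

Divide the indices into $J\ge0$ consecutive groups of size
$b:=\lfloor1/(20t_*)\rfloor$, discarding fewer than $b$ final indices. Then
$J\le C\delta$. For $1\le g\le J$, let $T_g$ be the set of vertices in the balls of
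group $g$. For $u\in T_g$, put $\ell^g(u):=\ell_i$ when $X_u\in B(z_i,t_*)$. We have
\[
|T_g|\ge\frac{cb\Delta t_*^d}\sp\ge\frac{c\log n}{\sp t_*^2}.
\]
Add $T_0:=U_v$ with $\ell^0:=0$, and $T_{J+1}:=U_w$ with $\ell^{J+1}:=\Lambda$. Let
$\varrho_g:=r$ for $g\in\{0,J\}$ and $\varrho_g:=t_*$ for $0<g<J$. For $u\in T_g$ and
$u'\in T_{g+1}$ we have $0\le\ell^{g+1}(u')-\ell^g(u)\le4bt_*+r$, and so
\begin{equation}\label{eq:tube}
\dd(X_u,X_{u'})\le\ell^{g+1}(u')-\ell^g(u)+C\varrho_g\le\tfrac12.
\end{equation}

\step{Medians}
Let $f$ be admissible, and put $\nu_g:=\med_{T_g}(f-\ell^g)$. The sets
\[
S:=\{u\in T_g:f(u)-\ell^g(u)\le\nu_g\},\qquad
T:=\{u'\in T_{g+1}:f(u')-\ell^{g+1}(u')\ge\nu_{g+1}\}
\]
each have at least $c\log n/(\sp\varrho_g^2)$ elements. Lemma~\ref{lem:step} therefore
applies with $\lambda_j\le C\varrho_g$. Together with \eqref{eq:tube}, it gives
$\nu_{g+1}-\nu_g\le C\varrho_g$. Summing over $0\le g\le J$, we obtain
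\[
\med_{U_w}f-\med_{U_v}f\le\Lambda+Cr+CJt_*\le\delta+Cr+Ct_*\delta.
\]
This proves \eqref{eq:upper}. With a sketch, \eqref{eq:upper} holds on all of
$\mathcal E$. The complement contributes at most $CR/n\le CRt_*$ to the root mean
square error, so $\mathcal R_\infty\le C(r+Rt_*)$.

\step{Chaining}
The bound on $\mathcal R_0$ is the argument of \cite[Corollary~C.6]{HJM26}. Join $u$
and $u'$ when $\widetilde d(X_u,X_{u'})\le1/2$, with weight
$\widetilde d(X_u,X_{u'})+r$. Output the shortest-path distance, truncated at $2R$.
Each weight is at least the true distance, so the output is at least $\delta$. On
$\mathcal E$, cut the curve above into at most $CR$ pieces of length at most $1/4$,
and move each cut point to a latent point within distance $r$. The resulting path has
weight at most $\delta+CRr$. The complement of $\mathcal E$ is handled as before.
\end{proof}

\appendix

\section{Auxiliary probability estimates}

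\begin{lemma}[Quadratic forms in two labelings]\label{lem:chaos}
There is a universal $c_0>0$ with the following property. Consider a graph with at
most $k$ vertices, maximum degree at most $K$, and edge weights $w_e\in[0,w]$, where
$wK\le c_0$. If $\sigma^1,\sigma^2$ are independent uniform labelings by
$\mathbb Z_2^2$, then
\[
\E\exp\Big(\sum_ew_e\chi_e(\sigma^1)\chi_e(\sigma^2)\Big)\le\exp(wk).
\]
\end{lemma}

\begin{proof}
We use the moment generating function form of the Hanson--Wright inequality
\cite[proof of Theorem~1.1]{RV13}. If $\zeta$ is a vector of independent uniform
signs and $B$ is a matrix with zero diagonal and $\|B\|_{\rm op}\le c$, then
$\E\exp(\zeta^{\mathsf T}B\zeta)\le\exp(C\|B\|_{\rm F}^2)$, with universal constants.

We have $\chi_{\{u,v\}}(\sigma)=\sum_\omega\omega(\sigma_u)\omega(\sigma_v)$, where
$\omega$ runs over the three nontrivial characters of $\mathbb Z_2^2$. So the exponent
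is a sum of nine forms $\sum w_{\{u,v\}}\zeta_u\zeta_v$. In each of them, the variables
$\zeta_u=\omega(\sigma_u^1)\omega'(\sigma_u^2)$ are independent uniform signs. The
weight matrix has operator norm at most $wK$ and squared Frobenius norm at most
$w^2Kk$. By H\"older's inequality, the expectation is at most $\exp(Cw^2Kk)$. This is
at most $\exp(wk)$ if $c_0$ is small enough.
\end{proof}

\begin{lemma}[Occupancy and pair averages]\label{lem:event}
If $C_1$ is sufficiently large, then $\Prob(\mathcal E^c)\le Cn^{-2}$ for every
$M\in\mathcal M$.
\end{lemma}

\begin{proof}
Let $\varrho\in\{t_*,r\}$, and take a maximal $\varrho/2$-separated set. It has at
most $C(R/\varrho)^d\le n$ points. Every ball of radius $\varrho$ contains the ball of
radius $\varrho/2$ around one of them. The number of latent points in such a smaller
ball is binomial with mean at least $c\Delta\varrho^d/\sp\ge c\log n/t_*$. Since
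$t_*\to0$, Chernoff's inequality and a union bound give the first part of $\mathcal E$.

For the second part, condition on the latent points and fix $S,T$ of size $j$. Each
edge occurs at most twice in the sum defining $\bar Z(S,T)$, so that sum has variance
at most $2\sp j^2$. When $\lambda_j\le1$, Bernstein's inequality bounds the failure
probability by $2\exp(-c\sp j^2\lambda_j^2)=2n^{-cC_1^2j}$. Summing over the at most
$n^{2j}$ choices of $(S,T)$ and over $j$ completes the proof.
\end{proof}

\end{document}
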